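# Fully Controllable Subnetworks of Poisson Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**A Poisson multiplex network needs a positive fraction of its nodes as drivers. We ask what fraction of the nodes can be kept if the others are deleted from all layers and the remainder must be structurally controllable from a vanishing fraction of drivers. For $M\ge2$ independent directed Poisson layers with a common mean degree, we prove that this fraction jumps from zero to a positive value at a critical mean degree. The obvious candidate for the critical point is the emergence of the core left by repeatedly deleting sources and sinks, and for one layer it is the right one. We prove that it is wrong for every $M\ge 2$. Controllability comes strictly later, and the delay is $M^{-2}$ up to logarithmic factors.**

Structural controllability [1] turns the control of a linear system into a question about its wiring: the driver nodes are those left unmatched by a maximum matching [2]. Menichetti, Dall'Asta and Bianconi [3] carried this over to multiplex networks by requiring the same drivers in all layers. They studied fully controllable configurations, in which the density of drivers vanishes, and redundant nodes, whose deletion lowers the number of drivers. Their cavity solution for two Poisson layers jumps at mean degree $3.2223\ldots$, and they compared this with the emergence of the mutually connected component [4].

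The true driver density cannot jump, because one link changes the number of drivers by at most one. The mutually connected component is a different kind of observable: it is the largest node set with a prescribed property in every layer. This suggests a question. *How large is the largest set of nodes that induces a fully controllable multiplex?* We have not found it in the literature. Later work on multiplex control keeps the node set fixed [5,6]. Control centrality and target control [7,8] concern parts of a single network and delete nothing. Multiplex percolation [4,9,10] involves no matching constraint.

Here we show that, for independent Poisson layers of equal mean degree, this set appears discontinuously and strictly after the core. We also determine the order of the delay up to logarithms. The closest mathematical precedent compares $k$-regular subgraphs with the $k$-core of a random graph. Bollobás, Kim and Verstraëte [11] separated those two thresholds for $k=3$, Pretti and Weigt [12] predicted that they coincide for $k\ge4$, and Mitsche, Molloy and Prałat [13] bounded their difference from above for large $k$. Our upper bound follows the plan of [13], which is to strip the core and then verify a matching criterion. Our lower bound uses a different argument, which works for every $M\ge2$.

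## RESULTS

Consider $M$ independent layers on $N$ nodes. In each layer every ordered pair, including a loop, is a link independently with probability $c/N$. We let $N\to\infty$ with $M$ and $c$ fixed, and "whp" means with probability tending to one.

For a node set $S$, let $N_D(S)$ be the number of drivers of the induced multiplex in the sense of [3], counting nodes rather than replicas. It is the least size of a set $D\subseteq S$ such that every layer has a matching of links inside $S$ whose heads are exactly $S\setminus D$. Define

$$
D_N(s,c)=\min_{|S|\ge sN}N_D(S),\qquad
\Sigma(c)=\sup\{s\in[0,1]:\ \mathbb E D_N(s,c)=o(N)\},
$$

and put $c_M=\inf\{c:\Sigma(c)>0\}$. Thus $\Sigma$ is the relative size of the largest fully controllable sub-multiplex.

Next, delete every node that has in-degree or out-degree zero in some layer, and repeat. Let first $N$ and then the number of rounds tend to infinity. The surviving fraction, which we call the *core*, tends to $(1-e^{-y})^{2M}$, where $y$ is the largest solution of $y=c(1-e^{-y})^{2M-1}$ (see Methods). The core threshold is therefore

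$$
\hat c_M=\inf_{y>0}\frac{y}{(1-e^{-y})^{2M-1}} .
$$

The core bounds $\Sigma$ from above. For one layer, $\hat c_1=1$, and a directed path of linear length exists whp for every $c>1$ [14]. Hence $c_1=\hat c_1$, and $\Sigma(c)\to0$ as $c\downarrow1$. Both facts fail for multiplex networks.

**Theorem 1 (jump).** *For every $M\ge2$, the threshold $c_M$ is positive and finite, $\Sigma(c)=0$ for $c<c_M$, and*

$$\Sigma(c_M)\ \ge\ e\,c_M^{-M/(M-1)} .$$

**Theorem 2 (delay).** *There is an absolute constant $C$ such that, for every $M\ge2$,*

$$
\frac{1}{C M^2(\ln M)^{48}}\ \le\ c_M-\hat c_M\ \le\ \frac{C(\ln M)^{44}}{M^2}.
$$

*If $c-\hat c_M$ is at most the left-hand side, then for each $s>0$ there is $\eta>0$ such that whp every set of at least $sN$ nodes needs at least $\eta N$ drivers. If $c-\hat c_M$ is at least the right-hand side, then $\Sigma(c)\ge1-C/\ln M$.*

## DISCUSSION

*Duplex networks.* For two layers, Theorem 2 and a short argument in Methods give

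$$3.089\ldots=\hat c_2<c_2\le5.44 .$$

By Theorem 1, the fully controllable part holds more than $9\%$ of all nodes as soon as it appears.

*Origin of the delay.* The following picture is heuristic, but it guides both proofs. The core still contains pairs of nodes whose only in-neighbour, or only out-neighbour, in some layer is the same node. There are about $N/M$ such pairs, and one node of each must go. Each deletion starts an avalanche.

By always sacrificing the node with the shallower avalanche, one loses only a fraction $M^{-1+o(1)}$ of the nodes. New avalanches start where two of these meet, which happens at density $M^{-2+o(1)}$. A shift of that order in $c$ absorbs them.

Closer to $\hat c_M$, no choice works. Long chains of nodes that depend on one another conflict with many other such chains, so almost all of them must be cut. A nearly critical core does not survive this.

*Scope.* Full controllability here means $o(N)$ drivers, as in the ensemble analysis of [3], and not a single driver. We do not determine $c_M$ exactly, nor the singularity of $\Sigma$ above it. We also do not prove that $\mathbb E D_N/N$ converges. Inside the window of Theorem 2, $\Sigma(c)=0$ therefore asserts failure only along a subsequence of sizes. Outside the window, the conclusions hold for all large $N$.

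In conclusion, Poisson multiplex networks do have a discontinuous controllability transition. It occurs in the size of the largest fully controllable sub-multiplex, at a threshold distinct from that of the core.

## METHODS

*Ports.* Give each node an in-port and an out-port in each layer. The ports fall into $L=2M$ *classes*. A link $i\to j$ becomes an edge between the out-port of $i$ and the in-port of $j$ in its layer. We write $\bar k$ for the class joined to class $k$. Degrees, neighbours and distances of ports refer to this *port graph*.

If a maximum matching of layer $\alpha$ on the ports of $S$ has $|S|-\delta_\alpha$ edges, then

$$\max_\alpha\delta_\alpha\le N_D(S)\le\sum_\alpha\delta_\alpha. \tag{1}$$

Deleting a link raises $N_D(S)$ by zero or one, since its head can be made a driver. A monotone coupling and the Efron–Stein inequality give, for $c\le c'$,

$$
0\le \mathbb E D_N(s,c)-\mathbb E D_N(s,c')\le MN(c'-c),\qquad \operatorname{Var}D_N=O(N). \tag{2}
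$$

*Proof of Theorem 1.* Let $k=o(N)$. The expected number of sets of size $xN$ with at most $k$ drivers is at most

$$
\binom{N}{xN}\left[\binom{xN}{k}^{2}(xN-k)!\left(\frac cN\right)^{xN-k}\right]^M
\le \exp\left\{Nx\left[\ln\frac ex+M\ln\frac{cx}{e}\right]+o(N)\right\}. \tag{3}
$$

The last bracket is negative when $x<e\,c^{-M/(M-1)}$. Hence $\Sigma(c)>0$ implies $\Sigma(c)\ge e\,c^{-M/(M-1)}$, and in particular $c_M>0$. Finiteness of $c_M$ is proved in Sec. C of the Supplemental Material.

If $s<e\,c_M^{-M/(M-1)}$, then $\mathbb E D_N(s,c)=o(N)$ for all $c$ slightly above $c_M$. By (2) the same holds at $c_M$. ∎

*The core.* The multiplex converges locally to a tree in which ports have independent $\mathrm{Po}(c)$ numbers of further neighbours. A node with one port supported from outside survives $r$ rounds with probability $\pi_r$, where

$$\pi_0=1,\qquad \pi_{r+1}=(1-e^{-c\pi_r})^{L-1}.$$

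This sequence decreases to $y/c$. The root survives all rounds with probability $(1-e^{-y})^L$. Given that it does, Poisson thinning shows that it sees the following tree $T$, with all choices independent.

- Each port of the root has degree $\mathrm{Po}(y)$ conditioned to be positive.
- A port reached along an edge has $\mathrm{Po}(y)$ further neighbours. The other $L-1$ ports of its node behave like ports of the root.

Let $K$ be the finite multiplex left after $r(N)$ rounds, and put $n=|K|$. If $r(N)\to\infty$ slowly enough, then $n/N\to(1-e^{-y})^L$ and $K$ converges locally to $T$, both in probability. Degree moments converge too, since the degrees are dominated by the original ones.

Suppose $N_D(S)\le k=o(N)$, and fix corresponding matchings. A deleted node of $S$ has an unmatched port, or a port matched into a node deleted earlier. So the number $s_r$ of nodes of $S$ deleted in $r$ rounds satisfies $s_r\le Lk+Ls_{r-1}$. For slowly growing $r(N)$ this gives

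$$|S\setminus K|=o(N). \tag{4}$$

*Leaves and chains.* From now on $M\ge2$. A *leaf* is a port of degree one in $K$ or $T$. A *chain* is a sequence of distinct nodes in which each node after the first owns a leaf attached to a port of the preceding node. Put

$$p(x)=\frac{x}{e^x-1},\qquad p=p(y),\qquad m=(L-1)p .$$

A port of the root of $T$ is a leaf with probability $p$. It has exactly $j\ge1$ leaves attached with probability $\mathbb P(\mathrm{Po}(ye^{-y})=j)/(1-e^{-y})$. For $y\ge1.9$, the number of attached leaves therefore has

$$
\text{mean }p,\qquad \text{second moment}\le 2p,\qquad \mathbb P(1)\ge p/2,\qquad \mathbb P(2)\ge0.3\,p^2. \tag{5}
$$

The function $c(y)=y(1-e^{-y})^{1-L}$ has derivative $(c/y)(1-m)$. Its minimum is at the point $y_0$ where $m=1$, and $1.9<y_0=\Theta(\ln M)$. We have $-(\ln p)'\in[\frac12,1]$ on $(0,\infty)$. For $y\ge y_0$ we also have $1\le c/y\le e^{m/y}\le2$. Hence, for $y=y_0+\xi$ with $0\le\xi\le1$,

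$$\xi/3\le1-m\le\xi,\qquad \xi^2/6\le c-\hat c_M\le\xi^2. \tag{6}$$

*The bound $c_2\le5.44$.* Take $M=2$, and repeatedly delete nodes that have a port of degree below two. With $\psi_j(y)=\mathbb P(\mathrm{Po}(y)\ge j)$, the fixed-point equation becomes $y=c\,\psi_1(y)\psi_2(y)^3$. It has a solution $y\ge4$ when $c=5.44$.

Each layer of the surviving port graph converges locally to the unimodular Galton–Watson tree whose degrees are $\mathrm{Po}(y)$ conditioned to be at least two. For uniformly integrable degrees, the limiting matching density depends only on the local limit [15]. The uniform bipartite graph with equal sides, the same mean degree and minimum degree at least two has this limit, and whp it has a perfect matching [16]. Now (1) gives $\Sigma(5.44)>0$.

## Supplemental Material

### A. Introduction

This material proves Theorem 2. Section B gives the lower bound and Sec. C the upper bound. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, $o(\cdot)$ refers to $N\to\infty$, and we omit roundings.

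### B. The lower bound

#### 1. Setting

Let $\Lambda=A\ln M$, where $A$ is a sufficiently large absolute constant. Put

$$
d=\Lambda^{20}L,\quad \varepsilon=\frac1{\Lambda^{4}d},\quad \theta=\frac1{\Lambda^{6}d^2},\quad v=3\theta d,\quad \gamma=\frac1{\Lambda^{12}d^3},\quad u=\frac1{\Lambda^{15}d}.
$$

Take $y=y_0+\varepsilon$ and $c=c(y)$. Then $y$ and $\ln d$ are at most $\Lambda/100$, and $\mathbb P(\mathrm{Po}(y)\ge\Lambda-1)\le e^{-\Lambda}\le v$. By (6),

$$1-\varepsilon\le m\le1,\qquad c-\hat c_M\ge\frac1{6\Lambda^{48}L^2}.$$

Fix a bound that is $o(n)$. Call $S\subseteq K$ *admissible* if its ports carry a matching whose set $Z$ of unmatched ports has size within that bound. There are $e^{o(n)}$ possible sets $Z$. We use two consequences of admissibility.

- **(A1)** A port of $S$ outside $Z$ has a neighbour in $S$.
- **(A2)** Two leaves outside $Z$ with the same neighbour cannot both belong to $S$.

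**Proposition 3.** *Whp every admissible set has at most $n/d$ nodes.*

This implies the lower bound. Indeed, $1/d<e\,c^{-2}\le e\,c^{-M/(M-1)}$. So (3), (4) and the proposition show that $D_N(s,c)>k$ whp, for every $s>0$ and every $k=o(N)$. Hence $\liminf\mathbb E D_N(s,c)/N>0$. By (2), we obtain the assertion of Theorem 2 at $c$ and at all smaller mean degrees.

To prove the proposition, generate the port graph first and then group its ports into nodes uniformly at random, one port from each class. Regrouping the surviving ports does not change the deletions that produced $K$. Therefore, *given the port graph of $K$, its grouping into nodes is uniform*. We condition on that port graph, and may assume that it has the limiting statistics described in Methods.

Call an event *negligible* if its probability is at most $\exp(-\Omega(\Lambda^2\gamma n))$. Since $A$ is large, a union of $e^{\Lambda\gamma n+o(n)}$ negligible events has probability $o(1)$. Note that $u^2/L=\Lambda^2\gamma$.

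#### 2. Revealing the nodes

We reveal the grouping gradually. A port is *assigned* once it has been placed in a node. In one *step* we take a port from a queue and complete its node by *drawing* a uniform unassigned port from each other class. A queued port that is drawn leaves the queue. The rules for adding ports to the queue are given later.

Let $Q$ be the queue length. In each application we count a gain $G_k\in[0,\Lambda]$ for the draw in class $k$. It is a number of neighbours of the drawn port that will join the queue, and it depends only on that draw and the history. A gain is spoiled only if one of these neighbours is drawn in the same step, which has probability $o(1)$. Let $B_k$ indicate that the draw hits the queue. Conditionally on the history, put

$$g=\sum_k\mathbb EG_k,\qquad \mu=\sum_k\mathbb EB_k .$$

The draws in a step are independent. Also $(G_k-B_k)^2\le\Lambda G_k+B_k$, and $e^x\le1+x+x^2$ for $x\le1$. So for $0<\lambda\le1/\Lambda$ the increment $\Delta Q$ satisfies

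$$
\mathbb E\,e^{-\lambda\Delta Q}\le\exp\{\lambda[1+2\mu-(1-\lambda\Lambda)g]+o(1)\}. \tag{7}
$$

The leading $1$ in the bracket is absent when no port is taken from the queue.

**Lemma 4.** *Let $0<q\le z$ and $\kappa=q/z$. Suppose that, up to a stopping time, every step with $Q\le qn$ has $\mu\le\kappa/12$ and $g\ge1-\kappa/12$. Suppose that after the first $zn$ steps it even has $g\ge1+\kappa$. Then the probability that $Q$ falls from at least $qn$ to at most $qn/2$ by that time is at most*

$$\exp\{-\kappa qn/(64\Lambda)+o(n)\}.$$

*Proof.* A step lowers $Q$ by at most $L$. Such a fall therefore contains a stretch that starts at or above $qn-L$ and stays at or below $qn$. Take $\lambda=\kappa/(8\Lambda)$. On that stretch the bracket in (7) is at most $3\kappa/8$ during the first $zn$ steps, and it is nonpositive afterwards. The supermartingale maximal inequality bounds the probability by $\exp\{-\lambda qn/2+3\lambda qn/8+o(n)\}$. Sum over the at most $n$ starting times. ∎

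To estimate $g$ we use random labels, in the spirit of Janson and Luczak's analysis of the $k$-core [17]. Give the ports independent uniform labels in $[0,1]$, and let each draw take the unassigned port of least label. The draws then have the correct law. The history records the ports drawn, not their labels. The labels serve only to show that the hypotheses of Lemma 4 hold throughout, except with negligible probability.

A *star* is a port with at least one leaf attached, together with those leaves. Distinct stars are disjoint, an isolated edge counting as one star. By (5), their squared sizes sum to $O(n)$ over all classes. Outside a negligible event, the following hold.

- **(E1)** In each class and for all $t$, the number of labels at most $t$ is within $un/10$ of $tn$.
- **(E2)** For each class $\ell$, at least $(1-3\varepsilon)n$ leaves outside class $\ell$ lie in stars whose ports all have label above $v$ and degree at most $\Lambda$.

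The first statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. In the second, the count has mean at least $(m-O(v))n\ge(1-2\varepsilon)n$, and Hoeffding's inequality applies star by star.

#### 3. Admissible sets contain few long chains

**Lemma 5.** *Whp no admissible set contains $\gamma n$ disjoint chains of $d$ nodes each.*

*Proof.* Specify a chain by its $d-1$ leaves. There are at most $2n$ choices for the first leaf. There are at most $(m+o(1))n$ choices for each later one, because its neighbour must share a node with the previous leaf and so lies in a different class.

A specified system of $\gamma n$ chains is present, on distinct nodes, with probability at most $(n-\gamma dn)^{-(d-2)\gamma n}$. The expected number of systems is therefore at most

$$(2e/\gamma)^{\gamma n}(1-\gamma d)^{-\gamma dn}e^{o(n)}\le e^{\Lambda\gamma n}.$$

It suffices to fix $Z$, condition on one system, and show that it lies in an admissible set $S$ with this $Z$ only with negligible probability.

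First complete the $\gamma dn$ chain nodes by drawing their missing ports. Then perform $un$ steps. The queue consists of the unassigned neighbours of assigned leaves outside $Z$. If $S$ exists, (A1) shows that every assigned port belongs to it.

Call a leaf *fresh* if it is outside $Z$ and its star has no assigned port. Drawing a fresh leaf gains one port for the queue. The first assigned port of any star is either drawn or prescribed by the chains. At most $2un$ ports of each class are ever assigned, so by (E1) all drawn labels are at most $3u\le v$. The prescribed ports meet at most $2\gamma dn$ stars, which hold $O(\sqrt{\gamma d})\,n$ leaves by Cauchy–Schwarz. By (E2), there are always at least $(1-4\varepsilon)n$ fresh leaves outside any one class.

Completing a chain node omits at most two classes. Since $p\le1/3$, it has $g\ge0.6$. It also has $\mu\le2L\gamma d\le0.01$. Apply (7) without the leading $1$, with $\lambda=1/(10\Lambda)$. Except with negligible probability, $Q\ge\gamma dn/4$ once the chain nodes are complete.

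Now apply Lemma 4 with $q=\gamma d/4$ and $z=u$, stopping after $un$ steps. Here $\kappa=\Lambda^3/(4d)$, $g\ge1-4\varepsilon$, and $\mu\le2q$ whenever $Q\le qn$. Since $\kappa q/\Lambda=\Lambda^2\gamma/16$, the queue lasts for all $un$ steps except with negligible probability.

Every class, with at most one exception, has then had at least $un/2$ draws. By (E1), all its ports with label at most $u/3$ are assigned, and so belong to $S$.

By (5), each class contains at least $p^2n/4$ disjoint pairs of leaves outside $Z$ with a common neighbour. By (A2), in $L-1$ of the classes no such pair can have both labels at most $u/3$. This has probability at most

$$L\exp\{-(L-1)p^2u^2n/36\}=\exp\{-\Omega(u^2n/L)\},$$

which is negligible. ∎

#### 4. Collapse of the core

We now prove Proposition 3. The first phase finds many ports outside $S$ while using very little information about $S$. The second shows that deleting their nodes destroys almost all of $K$.

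*First phase.* Draw $\theta n$ ports of class $1$, the *seeds*, and place them in a first-in first-out queue. Whenever a node is completed, queue all unassigned leaves attached to it. Each such leaf inherits the *family* of the seed from which it descends. Stop after $d$ generations of nodes, and call the remaining queue the *front*.

Let $V$ be the set of revealed nodes. Each of them ends a chain of at most $d$ nodes that starts at a seed. By local convergence, whp

$$
\frac{|V|}{n}\le\theta\Big(1+\sum_{j=1}^{d-1}Lp\,m^{j-1}\Big)+o(1)\le2\theta d .
$$

This event does not involve $S$. Below we bound the probabilities of failures that occur together with it. By (E1), all labels drawn in this phase are then at most $v$.

Suppose a front leaf belongs to an admissible set $S$. By (A1), its ancestral chain of $d$ nodes lies in $S$, unless one of the leaves involved is in $Z$. Different families are disjoint. By Lemma 5, there is therefore a set $J$ of at most $2\gamma n$ family indices such that *the front leaves of all other families lie outside $S$*.

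There are at most $e^{\Lambda\gamma n}$ pairs $(J,Z)$. We fix one in advance and show that the process below fails only with negligible probability.

Let $Q$ count the queued ports of families outside $J$. Initially $Q\ge\theta n/2$. The first assigned port of any star is a drawn one, so the stars in (E2) remain untouched during this phase. Steps in families outside $J$ therefore have $g\ge1-3\varepsilon$. Steps in the other families contribute at most $2\mu$ to the bracket in (7), so the proof of Lemma 4 still applies.

Take $q=\theta/2$ and $z=2\theta d$, so that $\kappa=1/(4d)$, and stop after at most $zn$ steps. We have $\mu\le\theta$ whenever $Q\le qn$. Except with negligible probability, the families outside $J$ have at least $\theta n/4$ front leaves.

*Second phase.* Start the queue with these leaves. Add to it every unassigned port outside $Z$ all of whose neighbours have been assigned in the second phase. By (A1) and induction, every node revealed in this phase lies outside $S$.

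Suppose that $\tau n$ steps of this phase have been made, that $\nu n$ nodes remain unrevealed, and that $Q\le\theta n$. We claim that, outside a negligible event, at all such times

$$g\ge1+0.6\,\tau-7\varepsilon/\nu. \tag{8}$$

Let $t_k$ be the larger of $v$ and the last label drawn in class $k$. Call a port of that class *high* if its label exceeds $t_k$. A port that was assigned without being drawn had all its neighbours assigned before it. This has two consequences.

- Two adjacent high ports are both unassigned.
- If a port of class $k$ has label in $(v,t_k]$ and has an unassigned neighbour, then it was drawn in the second phase.

Call a port *plain* if all its neighbours have label above $v$ and degree at most $\Lambda$. Let $U_k$ be the set of high plain ports of class $\bar k$ with at least one high neighbour. Let $R_k\subseteq U_k$ consist of those with exactly one. A port of $R_k\setminus Z$ joins the queue if its high neighbour is drawn. So, if the current step takes a port of class $\ell$,

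$$g\ge\frac1{\nu n}\sum_{k\ne\ell}|R_k|-o(1). \tag{9}$$

An unassigned port of class $\bar k$ outside $U_k$ has label at most $v$, or is not plain, or is queued, or lies in $Z$. By (E1) and the degree tail bound, there are $O(\Lambda v)n\le\varepsilon n$ such ports. Hence

$$|U_k|\ge(\nu-\varepsilon)n. \tag{10}$$

Next regard the numbers $t_k\in[v,1]$ as fixed. By Poisson thinning in $T$, a port of $U_k$ belongs to $R_k$ with conditional probability at least

$$p\big(y(1-t_k)\big)\ge p\,e^{yt_k/2}\ge p\,(1+0.9\,t_k).$$

Consequently the variable

$$Y=\sum_{k\ne\ell}\big(|R_k|-p\,(1+0.9\,t_k)|U_k|\big)$$

has mean at least $-o(n)$, uniformly in the $t_k$.

Changing one label changes $Y$ by at most $\Lambda+1$, since the neighbours of a port of larger degree are never plain. McDiarmid's inequality gives

$$\mathbb P(Y<-\varepsilon n/2)\le\exp\{-\Omega(\varepsilon^2n/(L\Lambda^2))\},$$

which is negligible. Take a union bound over $\ell$ and over a grid of mesh $1/n$ for the $t_k$. A grid interval holds a fixed positive fraction of the labels only with superexponentially small probability. So, outside a negligible event, $Y\ge-\varepsilon n$ for all values of the $t_k$ simultaneously.

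Finally, each step draws from at least $L-2$ of the classes other than $\ell$. Since $L\ge4$, (E1) shows that the average of $t_k$ over $k\neq\ell$ is at least $2\tau/3-\varepsilon$. Combining this with (9) and (10),

$$g\ge(1-\varepsilon/\nu)\,m\,(1+0.6\,\tau-\varepsilon)-2\varepsilon/\nu .$$

This proves (8).

Run the second phase until $\nu$ falls to $12\sqrt\theta=12\Lambda\varepsilon$. Apply Lemma 4 with $q=\theta/4$ and $z=\sqrt\theta$, so that $\kappa=\sqrt\theta/4$. Its hypotheses hold whenever $Q\le qn$:

- We have $\mu\le q/\nu\le\kappa/12$.
- For $\tau\le1/4$ we have $\nu\ge1/2$, and (8) gives $g\ge1+0.6\tau-\sqrt\theta/100$.
- For $\tau>1/4$, (8) gives $g\ge1.1$.

Since $\kappa q/\Lambda=\Lambda^2\gamma/16$, the probability that the queue runs out is negligible.

A union bound over $(J,Z)$ now shows that whp every admissible set lies in the union of $V$ and a set of at most $12\sqrt\theta\,n$ nodes. Its size is at most $(2\theta d+12\sqrt\theta)n\le n/d$. ∎

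### C. The upper bound

Deleting a layer cannot increase $N_D(S)$, so $c_M\le c_{M+1}$. It is therefore enough to treat large $M$ and then enlarge $C$. Take $y=y_0+\xi$ with $\xi=y_0^{22}/L$. By (6),

$$c-\hat c_M=O\big((\ln M)^{44}/M^2\big),\qquad 1-m\ge\xi/3 .$$

We first construct the set $S$ in the tree $T$.

#### 1. The removal rule

Call a port *light* if its degree is at most $9$. Two light ports at distance $2$ or $4$ are *rivals*. The *height* $h(a)$ of a port $a$ is the largest number of links in a chain that starts at the node of $a$ and does not leave through $a$. A port is *sacrificed* if it has a rival whose height is at least its own.

Remove the nodes of all sacrificed ports. Then, in successive rounds, remove every node that has a port which has lost all its neighbours, or at least four of them. We say that a node is removed *through* the port responsible. The set $S$ of nodes never removed has two properties.

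- **(P1)** Every port of $S$ has a neighbour in $S$, and it has at least seven if it is not light.
- **(P2)** No two ports of $S$ are rivals.

#### 2. Few nodes are removed

**Lemma 6.** *The root of $T$ is removed with probability $O(y^{20}/L)$.*

*Proof.* Since $ye^{-y}\le p\le1/(L-1)$, a port is light with probability $O(y^8/L)$. Counting paths of length two and four shows that its expected number of rivals is $O(y^{19}/L^2)$. Both estimates hold for a port of the root, and also for a port reached along an edge when we look only beyond that edge.

The chains defining $h(a)$ form a branching process of mean $m\le1$. By (5), its probability of having at least two children is bounded below. Thus $r_j=\mathbb P(h(a)\ge j)$ satisfies $r_{j+1}\le r_j-\Omega(r_j^2)$, and $r_j=O(1/(j+1))$.

A *ladder* of length $j\ge0$ from $a$ is a sequence of ports $a=a_0,\dots,a_j$. Each $a_{i-1}$ is a leaf, and $a_i$ is another port of the node that owns the neighbour of $a_{i-1}$. Let $F_1(a)$ be the event that, for some $j$, a ladder of length $j$ from $a$ ends at a port having a rival of height at least $j$. The end of such a ladder has height at least $j$. So a ladder that ends at a sacrificed port implies $F_1(a)$.

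The expected number of ladders of length $j$ is $m^j$. The height of a rival depends only on the other ports of its node and what lies beyond them. Hence

$$
(L-1)\,\mathbb P(F_1)\le O(y^{19}/L)\sum_{j\ge0}\frac{m^j}{j+1}\le\beta,\qquad \beta:=C_1y^{20}/L,
$$

for a large absolute constant $C_1$. A port is light with probability at most $\beta$, and it has a rival with probability at most $\beta^2$.

To cover the other removals, define the following events as the least solution of three rules. Here $b$ is a neighbour of $a$.

- $\mathrm{Four}(b\to a)$ holds if $\mathrm{Lost}(b'\to b)$ holds for at least four neighbours $b'\ne a$ of $b$.
- $\mathrm{Lost}(b\to a)$ holds if $b$ is light, or $\mathrm{Four}(b\to a)$ holds, or $F_1$ or $F_2$ holds at another port of the node of $b$.
- If $a$ is not a leaf, $F_2(a)$ holds if $\mathrm{Lost}(b\to a)$ holds for all its neighbours, or for at least four. If $a$ is a leaf, $F_2(a)$ holds if its neighbour $b$ has a rival, or $\mathrm{Four}(b\to a)$ holds, or $F_2$ holds at another port of the node of $b$.

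We check two statements by induction on the round of removal.

1. If the node of $b$ is removed strictly before that of its neighbour $a$, then $\mathrm{Lost}(b\to a)$ holds.
2. If a node is removed through $a$, then $F_2(a)$ holds or a ladder from $a$ ends at a sacrificed port.

For statement 1 there are three cases. The node of $b$ was removed through another port, or $b$ was sacrificed, or $b$ lost four neighbours other than $a$. These give, respectively, $F_1$ or $F_2$ at that other port, lightness of $b$, and $\mathrm{Four}(b\to a)$.

Statement 2 is immediate if $a$ is sacrificed. Otherwise, if $a$ is not a leaf, it follows from statement 1. If $a$ is a leaf, apply the same three cases to its neighbour. The first either extends a ladder or gives $F_2(a)$, and the other two give $F_2(a)$.

Now construct the events by iterating the rules from empty events. Events directed into $a$ from different neighbours depend on disjoint subtrees, so they are independent. We claim that at every stage

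$$
\mathbb P(\mathrm{Lost})\le4\beta,\qquad \mathbb P(\mathrm{Four})\le(4y\beta)^4,\qquad (L-1)\,\mathbb P(F_2)\le\beta .
$$

For large $M$ we have $(4y\beta)^4\le\beta^2/L$. The first two bounds then pass to the next stage by a union bound and the Poisson tail bound.

For the third, put $t=4\beta$. A port has degree at least two and all its neighbours lost with probability at most

$$\frac{e^{yt}-1-yt}{e^y-1}\le p\,y\,t^2 .$$

It has four lost neighbours with probability at most $2(yt)^4$. Adding the case of a leaf gives, at the next stage,

$$
(L-1)\,\mathbb P(F_2)\le m\,y\,t^2+2\beta^2+m(2\beta^2+\beta)=m\beta+O(y\beta^2).
$$

This is at most $\beta$, because $y\beta=O(y^{21}/L)$ while $1-m\ge y_0^{22}/(3L)$.

By statement 2, the root is removed with probability at most $L(\mathbb P(F_1)+\mathbb P(F_2))\le3\beta$. ∎

#### 3. Matching the remaining ports

Membership of the root in $S$ is a measurable function of $T$, so it can be approximated in probability by functions of bounded neighbourhoods. Apply these approximations to $K$, with a radius that grows slowly. We obtain whp a set $S\subseteq K$ in which (P1) and (P2) fail at only $o(N)$ ports. For large $M$ it satisfies

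$$|S|\ge(1-3\beta-o(1))(1-e^{-y})^LN\ge(1-2/c)N .$$

Suppose that in some layer a maximum matching on $S$ misses $\delta N$ in-ports, for a fixed $\delta>0$. By König's theorem, there are sets $X$ and $W$ of ports of $S$, on opposite sides of that layer, with no edge between them and $|X|+|W|\ge|S|+\delta N$.

Discard the ports at which (P1) or (P2) fails. Then shrink the sets until $|X|+|W|=|S|+1$. By symmetry, assume $x:=|X|\le|W|$. Then $x\ge1$ and $|W|\ge N/3$, and $X$ has fewer than $x$ neighbours in $S$. We rule this out by first moments in the original random layer.

*Case $x\ge c^{-3/2}N$.* The complement of $W$ in its class has at most $x+2N/c$ ports. Since $c$ is large, the expected number of such pairs $(X,W)$ is at most

$$\sum_{x\ge c^{-3/2}N}(eN/x)^{2x}(ec/2)^{2N/c}e^{-cx/3}=o(1).$$

*Case $x<c^{-3/2}N$.* Choose one neighbour in $S$ for each light port of $X$. By (P2), the chosen ports are distinct, and every other port of $X$ is adjacent to at most one of them.

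Let $j$ be the number of ports of $X$ that are not light. Then $j\ge1$, and by (P1) these ports send at least $6j$ edges to a set of fewer than $j$ unchosen ports. The expected number of such configurations is at most

$$
\sum_{1\le j\le c^{-3/2}N}\binom Nj^{2}\binom{j^2}{6j}\Big(\frac cN\Big)^{6j}
\le\sum_{1\le j\le c^{-3/2}N}\Big[\frac{e^8}{6^6}\,c^6\Big(\frac jN\Big)^4\Big]^j=o(1),
$$

since $e^8/6^6<0.07$.

Every layer therefore has a matching that misses only $o(N)$ ports of $S$, in probability. By (1), $\Sigma(c)\ge1-2/c=1-O(1/\ln M)$. Monotonicity in $c$ completes the proof of Theorem 2. ∎
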